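# Least-General Generalization for Temporal Events with Negation Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study specific-to-general learning in AMA⁻, the propositional event logic with negation of Fern, Givan, and Siskind. Without negation, any two formulas have a least-general generalization (LGG), and it can be computed. We show that negation makes generalization undecidable. First, we give two fixed timelines for which it is undecidable whether a given model is covered by all of their common generalizations. One timeline is a completely observed example, and the other is completely observed except during one interval. Second, we prove that it is undecidable whether two formulas have an LGG, and that the LGGs that do exist obey no computable size bound. It follows that definability of regular languages in AMA⁻ is undecidable, whereas without negation we show it to be decidable. Subsumption itself remains decidable. We prove it PSPACE-complete even between timelines, which confirms a conjecture of Fern et al.

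## 1. Introduction

One way to learn what an event is from a few occurrences is to keep what they have in common and discard the rest. Specific-to-general learning makes this precise. The learner fixes a description language and returns the most specific description that subsumes its inputs, their *least-general generalization* (LGG). A new observation is then accepted exactly when every hypothesis consistent with the inputs accepts it.

Fern, Givan, and Siskind (2002) carried out this program for temporal events. Their language, AMA, describes an event by a conjunction of *timelines*, each a sequence of conjunctive states of arbitrary duration. They proved that AMA LGGs always exist and showed how to compute them. Their experiments, however, needed negated propositions, and so used an extension called AMA⁻. There their characterization of subsumption fails. They conjectured that subsumption between timelines becomes hard, and they replaced the semantic LGG by a syntactic one, which they showed can be too general. This left open whether the semantic LGG exists in AMA⁻ and whether it can be found.

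We show that some approximation of this kind is unavoidable. Call the set of models covered by all common generalizations of two formulas their *hull*. An LGG is a formula that defines the hull. Our main results are the following.

- There are two fixed timelines whose hull is $\Pi^0_1$-complete (Theorem 7). They have no LGG, and no terminating classifier of any kind makes the predictions that an LGG would make.
- It is undecidable whether two AMA⁻ formulas have an LGG, and no computable function bounds the size of the smallest LGG when there is one (Theorem 8).
- It is undecidable whether a regular set of models can be defined in AMA⁻. For AMA this is decidable (Proposition 9).

These results use no variables, no quantifiers, and no background theory. Every formula defines a regular language, and subsumption is PSPACE-complete (Proposition 4).

Theorem 7 also locates the point at which the method breaks down. For completely observed examples, the syntactic LGG of Fern et al. is a semantic LGG, so their experiments are not affected. Our two timelines differ from completely observed examples in a single state, which one may think of as an interval during which part of the scene is hidden.

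Section 2 describes the ideas informally. Section 3 defines the language and states three tools, and Section 4 proves the results. Section 5 discusses related work and Section 6 concludes.

## 2. Overview

**Negation permits case analysis.** The timeline $c;\mathbf{true};\neg c$ is subsumed by $\mathbf{true};c;\neg c;\mathbf{true}$, because $c$ must turn false at some point. Where this happens depends on the model. A generalization may thus cover different ways of filling an unobserved interval for different reasons. We build timelines that hold a list of alternatives, any one of which may be matched against that interval. All but one of the alternatives are fixed. They cover the fillings that lie outside a chosen regular set $L$, so the remaining alternative has to cover all of $L$.

**Covering a regular set requires a computation.** A model can move along a timeline one state at a time and test the state at which it arrives. If the model can start from either of two places, then it tests a disjunction about two distant states. A regular set of models makes such a test at every offset. This forces a timeline that covers $L$, and that has no state $\mathbf{true}$, to spell out a halting computation.

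**Every useful generalization has the intended form.** The main difficulty is that a generalization need not resemble the one we have in mind. It might, for example, divide $L$ among several alternatives. We construct a single model that a common generalization can reject only if one of its segments covers $L$ unaided.

## 3. Representing Events with AMA⁻

### 3.1 Syntax and Semantics

Each problem instance comes with a finite set of propositions. A *frame* is a set of propositions, namely those true at some moment. A *model* is a nonempty finite sequence of frames, written by juxtaposition. A *factor* of a model is a contiguous part of it.

A *literal* is $p$ or $\neg p$ for a proposition $p$. (Fern et al. write $\neg\Diamond p$ for the latter.) A *state* is a set of literals, read as a conjunction, and $\mathbf{true}$ is the empty state. A *timeline* $\Phi=s_1;\ldots;s_n$ is a nonempty sequence of states, and $|\Phi|=n$. An AMA⁻ *formula* is a finite conjunction of timelines. Timelines and formulas without negative literals are *positive*, and the positive formulas make up AMA. A set of propositions denotes a frame when it occurs in a model and a positive state when it occurs in a timeline.

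**Definition 1 (Alignment).** *An alignment of a model $a_1\cdots a_m$ with a timeline $s_1;\ldots;s_n$ is a sequence of pairs leading from $(1,1)$ to $(m,n)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$, such that $s_j$ holds in $a_i$ for each pair $(i,j)$ in the sequence.*

A timeline *covers* a model if they have an alignment, and *rejects* it otherwise. A formula covers a model if each of its timelines does. This is the semantics of Fern et al.: each state occupies an interval, and consecutive intervals either abut or share an endpoint. We say that $\Psi'$ *subsumes* $\Psi$, written $\Psi\le\Psi'$, if $\Psi'$ covers every model that $\Psi$ covers. To cover a set of models is to cover each member.

We use the following facts without comment. The states aligned with a factor form a segment of the timeline that covers the factor. Likewise, the frames aligned with a segment form a factor that the segment covers. Coverage is unaffected by *stuttering*, that is, by repeating a frame or merging equal adjacent frames. The models of a formula form a regular language, for which an automaton can be computed.

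We write $u+S$ for the model $u$ with the propositions $S$ added to every frame, and $\Phi+S$ for the timeline $\Phi$ with $S$ added to every state. A state is *complete* if it fixes the value of every proposition. We write $\widehat{u}$ for the timeline of complete states that describes the frames of $u$. Up to stuttering its only model is $u$, so $\widehat u\le\Phi$ iff $\Phi$ covers $u$.

### 3.2 Basic Concepts and Properties

Results are numbered in a single sequence. Lemmas are proved in Appendix A.

**Definition 2 (Hull).** *A common generalization of $\Psi_1$ and $\Psi_2$ is a formula that subsumes both. An LGG is a common generalization that does not strictly subsume any other. The hull of $\Psi_1$ and $\Psi_2$ is the set of models covered by every common generalization.*

Common generalizations are closed under conjunction. Hence a formula is an LGG iff it covers exactly the hull. Also, a model lies outside the hull iff some single timeline subsumes both inputs and rejects it.

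Our first tool infers the contents of states from rejected models. If the literal $\ell$ holds in the frame $a$, let $a^\ell$ be the frame obtained by changing only the proposition of $\ell$.

**Lemma 1.** *Consider an alignment of $x\,a\,y$ with $\Phi$ in which the frame $a$ is aligned with exactly $s_l,\ldots,s_r$. Let $\ell$ be a literal that holds in $a$.*

1. *If $\Phi$ rejects $x\,a\,a^\ell a\,y$, then each of $s_l,\ldots,s_r$ contains $\ell$.*
2. *If $\Phi$ rejects $x\,a\,a^\ell y$, then $\ell\in s_r$. If $\Phi$ rejects $x\,a^\ell a\,y$, then $\ell\in s_l$.*

Our second tool expresses a disjunction within a fixed context. Let $X_1,\ldots,X_m$ be timelines over a proposition set $Q$, and let $y_i$ be a model over $Q$ covered by $X_i$. Take new propositions $\mathsf n$ and $\mathsf g$, and put

$$U(X_1,\ldots,X_m)=\mathsf g;\,(X_1+\mathsf n);\,\mathsf g;\,(X_2+\mathsf n);\,\mathsf g;\ \ldots\ ;(X_m+\mathsf n);\,\mathsf g,$$

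$$\alpha=(y_1y_2\cdots y_m)+\{\mathsf n,\mathsf g\},\qquad \beta=(y_2\cdots y_m)+\{\mathsf n,\mathsf g\}.$$

The omission of $y_1$ from $\beta$ will matter in Section 4.4. For a model $x$ over $Q$, let

$$\langle x\rangle=\alpha\,\{\mathsf g\}\,(x+\mathsf n)\,\{\mathsf g\}\,\beta,$$

and call $x+\mathsf n$ its *middle part*. Up to stuttering, the models $\langle x\rangle$ are exactly the models of

$$K=\widehat{\alpha\{\mathsf g\}};\ (\mathsf n\wedge\neg\mathsf g);\ \widehat{\{\mathsf g\}\beta}.$$

**Lemma 2.** *$U(X_1,\ldots,X_m)$ covers $\langle x\rangle$ iff some $X_i$ covers $x$.*

Our third tool supplies the alternatives. A *frame graph* over $Q$ is a directed graph whose vertices are frames over $Q$, with a loop at every vertex and with some vertices marked initial and some marked final. Its *paths* are the models that lead along edges from an initial vertex to a final one.

**Lemma 3.** *From a frame graph over $Q$, one can compute finitely many satisfiable timelines that together cover exactly the models over $Q$ that are not paths. They include $\mathbf{true};\widehat a;\mathbf{true}$ for each frame $a$ that is not a vertex.*

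## 4. Subsumption and Generalization

We first settle the complexity of subsumption. We then encode computations in regular sets of models and use the encoding to prove the two main theorems. Definability is treated last.

### 4.1 Subsumption

**Proposition 4.** *AMA⁻ subsumption is PSPACE-complete, and it is PSPACE-hard even between timelines.*

**Proof**: To refute a subsumption, guess a model one frame at a time. For each timeline, store the set of states at which a partial alignment can end on the current frame. This takes polynomial space, and the upper bound follows from Savitch's theorem.

For hardness, take a deterministic polynomial-space machine and an input. Write configurations as strings of a fixed polynomial length, so that the next symbol at position $i$ is determined by the current symbols at $i$ and its neighbors. Use a proposition $p_{i,\sigma}$ for "position $i$ holds $\sigma$" and one clock proposition. Let $\ell$ range over the two clock literals, with complement $\bar\ell$. Let $X_1,\ldots,X_m$ be the following timelines:

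- $\mathbf{true};s;\mathbf{true}$, where $s$ says that a given position holds no symbol, or holds two given symbols;
- $\neg p_{i,\sigma};\mathbf{true}$, where $\sigma$ is symbol $i$ of the initial configuration;
- $\mathbf{true};s$, where $s$ says that no position holds an accepting head;
- $\mathbf{true};(\ell\wedge p_{i,\sigma});(\ell\wedge\neg p_{i,\sigma});\mathbf{true}$;
- $\mathbf{true};(\ell\wedge s);(\bar\ell\wedge\neg p_{i,\sigma});\mathbf{true}$, where $s$ gives symbols around position $i$ that yield $\sigma$.

In the last two kinds, the two middle states are inconsistent with each other, so they meet at two different consecutive frames. A model therefore avoids all of these timelines iff it lists an accepting computation, with one step for each change of the clock. By Lemma 2, $K\le U(X_1,\ldots,X_m)$ iff the machine does not accept. Each $y_i$ can be chosen as short as $X_i$, so both timelines have polynomial size. □

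### 4.2 Generalizing a Regular Set of Models

Let $M$ be a deterministic Turing machine whose tape is infinite to the right and whose head never leaves the left end. On input $k\ge 0$ it starts in a non-halting state $q_0$ on the first cell of $\sqcup 1^k$, where $\sqcup$ is the blank.

Let $\Delta$ consist of the tape symbols, the *heads* (pairs of a machine state and a tape symbol), and a separator $\#$. Let $\delta:\Delta^3\to\Delta$ give the next content of a cell from the contents of the cell and its two neighbors. Separators never change, so a head that steps onto one is lost. For $N\ge k+3$, define the *history* $\sigma_0\sigma_1\cdots$ by

$$\sigma_0\cdots\sigma_N=\#\,(q_0,\sqcup)\,1^k\,\sqcup^{N-k-2}\,\#,\qquad \sigma_{i+N}=\delta(\sigma_{i-1},\sigma_i,\sigma_{i+1})\quad(i\ge1).$$

If $M$ halts on $k$, then for all large $N$ the history contains a halting head. Conversely, if $\sigma_m$ is a halting head, then $M$ halts on $k$ within $m$ steps.

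A *tile* consists of a *parity* in $\{0,1\}$, a *zone* in $\{0,\ldots,7\}$, and a *window* of three symbols of $\Delta$, called left, middle, and right. Tiles obey the following restrictions.

| Zone | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| Middle | $\#$ | $(q_0,\sqcup)$ | $1$ | $\sqcup$ | $\sqcup$ | $\#$ | any | halting head |
| Other | | left is $\#$ | | | | parity is 1 | | |

Let $\Gamma$ be the set of tiles, $Z_i$ the tiles of zone $i$, and $E_i$ the tiles of parity $i$. Consider a pair $(\gamma,\gamma')$ of tiles of opposite parity. It is *1-bad* if the last two window symbols of $\gamma$ are not the first two of $\gamma'$. It is *5-bad* if the middle of $\gamma'$ is not the value of $\delta$ on the window of $\gamma$.

Our propositions are $T=\Gamma\cup\{\mathsf o,\mathsf f\}$. Put $O=\{\mathsf o,\mathsf f\}$, $A=\Gamma\cup\{\mathsf f\}$, and $Z_i'=Z_i\cup\{\mathsf o\}$. The regular set $L$ consists of three kinds of models:

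- **(L1)** the model $\{\mathsf o\}Z_0\{\mathsf o\}Z_1\{\mathsf o\}Z_2'\{\mathsf o\}Z_3\{\mathsf o\}Z_4'\{\mathsf o\}Z_5\{\mathsf o\}Z_6'\{\mathsf o\}Z_7\{\mathsf f\}$;
- **(L2)** the models $\big(O\,(E_0\cup\{\mathsf f\})\,O\,(E_1\cup\{\mathsf f\})\big)^j\,T$, for $j\ge1$;
- **(L3)** the models $T\,(Z_0\cup Z_d)\,(OA)^{j-1}\,O\,(A\setminus\{\gamma,\gamma'\})\,T$, where $d\in\{1,5\}$, the pair $(\gamma,\gamma')$ is $d$-bad, and $j\ge1$ has the parity of $\gamma$.

The first two kinds fix the shape of a covering timeline. The third makes the disjunctive tests described in Section 2. We also need the models

$$\nu_k=(OA)^{k+2}\,O\,(A\setminus Z_3)\,T\qquad\text{and}\qquad \mu_j=(OA)^j\,\emptyset\,T.$$

Call a positive timeline over $T$ *proper* if none of its states is $\mathbf{true}$. A proper timeline rejects every model that contains the frame $\emptyset$. A positive timeline over $T$ that is not proper covers $T\,\emptyset\,T$.

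**Lemma 5.**

1. *If $M$ halts on $k$, then some proper timeline covers $L$ and rejects $\nu_k$.*
2. *If a proper timeline $\Theta$ covers $L$, then there is a $k$ such that $M$ halts on $k$ within $|\Theta|$ steps and $\Theta$ covers $\nu_{k'}$ for every $k'\ne k$.*

**Lemma 6.** *Let $j\ge2$.*

1. *Some positive timeline over $T$ covers $L$ and rejects $\mu_j$.*
2. *Every such timeline with at most $j$ states is proper.*

To apply Lemma 3, we present $L$ as a frame graph $G$. Take a finite automaton for $L$ without empty moves. Let $V$ contain one new proposition for each transition, let $\mathsf p$ be one more, and put $Q_0=T\cup V\cup\{\mathsf p\}$. A transition $\tau$ that reads $a$ gives the vertex $a\cup\{\tau,\mathsf p\}$. Besides the loops, edges join consecutive transitions. A vertex is initial if its transition leaves the start state, and final if its transition enters an accepting state.

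We call the paths of $G$ *codes*. Up to stuttering, their restrictions to $T$ are the members of $L$. So a timeline over $T$ covers all codes iff it covers $L$.

### 4.3 Two Timelines with an Undecidable Hull

**Theorem 7.** *There are timelines $\Phi_1$ and $\Phi_2$ whose hull is $\Pi^0_1$-complete. In particular, they have no LGG. Every state of $\Phi_2$ is complete, and so is every state of $\Phi_1$ but one.*

**Proof**: The complement of any hull is recursively enumerable, since we can search for a rejecting common generalization using Proposition 4. For hardness, fix a machine $M$ whose set of halting inputs is $\Sigma^0_1$-complete. We construct the two timelines, and for each $k$ a model $w_k$ that lies outside their hull iff $M$ halts on $k$.

*The inputs.* Let $X_2,\ldots,X_m$ be the timelines that Lemma 3 gives for $G$. For a positive timeline $\Theta$ over $T$, write $U[\Theta]=U(\Theta,X_2,\ldots,X_m)$, with $Q=Q_0$. Take $y_1$ to be the single frame $T$. Every such $\Theta$ covers it, so $K$ does not depend on $\Theta$. Lemma 2 gives

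$$K\le U[\Theta]\quad\text{iff}\quad\Theta\text{ covers }L.\tag{1}$$

Write $U[\mathbf{true}]=s_1;\ldots;s_r$. The state $s_2=\{\mathsf n\}$ marks the place of $\Theta$. Add new *markers* $\mathsf m_0,\ldots,\mathsf m_{r+1}$, and let $P$ be the set of all propositions now in use. Define

$$C[\Theta]=\mathsf m_0;\ (s_1+\mathsf m_1);\ (\Theta+\{\mathsf n,\mathsf m_2\});\ (s_3+\mathsf m_3);\ \ldots;\ (s_r+\mathsf m_r);\ \mathsf m_{r+1}.$$

Let $K'$ be $K$ with $\neg\mathsf m_0,\mathsf m_1,\ldots,\mathsf m_r,\neg\mathsf m_{r+1}$ added to every state. Put $v_0=\{\mathsf m_0\}$, $v_{r+1}=\{\mathsf m_{r+1}\}$, and $v_2=Q_0\cup\{\mathsf n,\mathsf m_2\}$. For every other $i$, let $v_i$ be a frame that satisfies $s_i$ and whose only marker is $\mathsf m_i$. The two inputs are

$$\Phi_1=\widehat{\emptyset\,v_0};\ K';\ \widehat{v_{r+1}\,\emptyset}\qquad\text{and}\qquad\Phi_2=\widehat v,\quad\text{where } v=P\,\emptyset\,v_0v_1\cdots v_{r+1}\,\emptyset\,P.$$

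Only the middle state of $K'$ is incomplete.

*The test model.* A *probe* is obtained from $v$ by making one of these replacements:

- **(a)** $v_0$ by $v_0\emptyset$, or $v_{r+1}$ by $\emptyset v_{r+1}$;
- **(b)** $v_i$ by $v_iv_i^\ell v_i$, where $1\le i\le r$ and $\ell$ is a literal of $s_i+\mathsf m_i$;
- **(c)** $v_2$ by $x+(v_2\setminus T)$, where $x$ is $T\emptyset T$ or $\nu_k$.

Let $w_k$ be the concatenation of all the probes.

*Suppose that $M$ halts on $k$.* Take $\Theta$ from Lemma 5(1), and let $\Phi=\mathbf{true};C[\Theta];\mathbf{true}$. This timeline covers $v$, and it subsumes $\Phi_1$ by (1). To show that it rejects $w_k$, suppose that $C[\Theta]$ covers a factor $z$ of $w_k$.

No state of $C[\Theta]$ holds in $\emptyset$ or in a frame $v_i^\ell$ from (b), so $z$ avoids these frames. Also, $z$ cannot consist of frames $P$, because one of the $X_i$ is $\mathbf{true};\widehat\emptyset;\mathbf{true}$, which has negative literals. Hence $z$ lies between $v_0$ and $v_{r+1}$ in a single probe. It must include both of these frames, so the probe is of kind (c). The marker $\mathsf m_2$ then forces $\Theta$ to cover $x$. But $\Theta$ rejects both choices of $x$. Thus $w_k$ is outside the hull.

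*Suppose that a timeline $\Phi$ subsumes both inputs and rejects $w_k$.* Its first state holds in both $\emptyset$ and $P$, and so is $\mathbf{true}$. The same applies to its last state. If $\Phi$ covered a factor of $w_k$, it would therefore cover $w_k$. So $\Phi$ rejects every probe.

Fix an alignment of $v$ with $\Phi$, and let $\Phi^i$ be the segment aligned with $v_i$. By Lemma 1 and the probes (b), every state of $\Phi^i$ includes $s_i+\mathsf m_i$, for $1\le i\le r$. By the probes (a), the last state of $\Phi^0$ contains $\mathsf m_0$ and the first state of $\Phi^{r+1}$ contains $\mathsf m_{r+1}$. The markers prevent neighboring segments from sharing a state, so the segments follow one another in $\Phi$.

Let $\Theta$ be $\Phi^2$ with only its literals over $T$ retained. It is positive because $T\subseteq v_2$. We have shown that

$$\Phi_1\le\Phi\le\mathbf{true};C[\Theta];\mathbf{true}.$$

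In a model of $\Phi_1$, the markers $\mathsf m_0$ and $\mathsf m_{r+1}$ occur only in $v_0$ and $v_{r+1}$, and no interior state of $C[\Theta]$ holds in those frames. So the interior of $C[\Theta]$ covers exactly what lies between them. This gives $K\le U[\Theta]$, and by (1), $\Theta$ covers $L$.

Finally, if $\Theta$ covered one of the models $x$ in (c), then $\Phi^2$ would cover $x+(v_2\setminus T)$, and $\Phi$ would cover a probe. So $\Theta$ is proper and rejects $\nu_k$. By Lemma 5(2), $M$ halts on $k$. □

The incomplete state cannot be avoided. For inputs of the form $\widehat u$, semantic subsumption is witnessed by an alignment, and so agrees with the syntactic subsumption of Fern et al. The syntactic LGG given by their Proposition 28 is then a semantic LGG.

### 4.4 Existence of Least-General Generalizations

Theorem 7 leaves open whether one can recognize the pairs that do have an LGG. A reduction to this problem must control the entire hull rather than a single model. We arrange that the hull equals the disjunction of the inputs whenever the machine halts.

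**Theorem 8.** *From a machine $M$ one can compute formulas $\Psi_1$ and $\Psi_2$, each a conjunction of two timelines, for which the following are equivalent:*

1. *$M$ halts on some input.*
2. *The disjunction of $\Psi_1$ and $\Psi_2$ is equivalent to an AMA⁻ formula.*
3. *$\Psi_1$ and $\Psi_2$ have an LGG.*

*Hence the existence of an LGG is undecidable. Moreover, no computable function of two formulas bounds the size of their smallest LGG whenever they have one.*

**Proof**: *The inputs.* Extend $G$ by the four vertices $O,A,\emptyset,T$, with loops and with the edges $O\to A$, $A\to O$, $A\to\emptyset$, and $\emptyset\to T$. Make $O$ and $T$ initial, and make $T$ final. Call the paths of the new graph *valid*. Up to stuttering, they are the codes, the single frame $T$, and the models $\mu_j$ for $j\ge1$. Let $Y_2,\ldots,Y_m$ be the timelines that Lemma 3 gives for this graph.

Let $Q=Q_0\cup\{\mathsf b,\mathsf c,\mathsf q\}$. An *item* of a model over $Q$ is a nonempty factor of frames with $\mathsf c$ that is immediately preceded and followed by frames without $\mathsf c$. Its *content* is its restriction to $Q_0$. It is *flagged* if all its frames contain $\mathsf q$ and both neighboring frames contain $\mathsf b$. For $i\ge 2$ and for a positive timeline $\Theta$ over $Q_0$, put

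$$\begin{aligned}X_i&=\mathbf{true};\ \neg\mathsf c;\ (Y_i+\mathsf c);\ \neg\mathsf c;\ \mathbf{true},\\ S[\Theta]&=\mathbf{true};\ (\mathsf b\wedge\neg\mathsf c);\ (\Theta+\{\mathsf c,\mathsf q\});\ (\mathsf b\wedge\neg\mathsf c);\ \mathbf{true}.\end{aligned}$$

Take $y_1=\{\mathsf b\}\,(Q_0\cup\{\mathsf c,\mathsf q\})\,\{\mathsf b\}$, which every $S[\Theta]$ covers. The $X_i$ do not mention $\mathsf q$, so we may choose $y_2,\ldots,y_m$ without it. Then **no frame of $\beta$ contains $\mathsf q$**. Define

$$\Psi[\Theta]=K\wedge U(S[\Theta],X_2,\ldots,X_m).$$

By Lemma 2, $\Psi[\Theta]$ covers $\langle x\rangle$ iff $x$ has an item with invalid content, or a flagged item whose content is covered by $\Theta$. Up to stuttering it has no other models. The inputs are

$$\Psi_1=\Psi[T]\qquad\text{and}\qquad\Psi_2=\Psi[\mathsf p],$$

where $T$ and $\mathsf p$ are read as one-state timelines.

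The valid contents covered by at least one of these two timelines are the frame $T$ and the codes. So if $\Theta$ is positive over $T$ and covers $L$, then $\Psi[\Theta]$ is a common generalization. If $\Theta$ is also proper, then it rejects every $\mu_j$, and $\Psi[\Theta]$ is equivalent to the disjunction of the inputs. By Lemma 5(1), statement 1 implies statement 2. Statement 2 clearly implies statement 3. The remaining implication rests on the following claim.

> **Claim.** For each $j\ge2$ there is a model $x_j$ over $Q$ with two properties.
>
> (i) All items of $x_j$ have valid content, and its only flagged item has content $\mu_j$.
>
> (ii) If a timeline with at most $j$ states subsumes both inputs and rejects $\langle x_j\rangle$, then a positive timeline over $T$ with at most $j$ states covers $L$ and rejects $\mu_j$.

*The test model.* There are finitely many positive timelines over $T$ with at most $j$ states. For each one that fails to cover $L$, choose a code that it rejects. Let $F$ be the finite set of chosen codes. Put

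$$e=\emptyset\,(T\cup\{\mathsf c\})\,\emptyset\,(V\cup\{\mathsf p,\mathsf q\})\,\emptyset\,\{\mathsf b\}\,\emptyset,\qquad J=e^j,\qquad t=T\cup\{\mathsf c,\mathsf q\}.$$

For a model $u$ over $Q_0$, write $[u]=\{\mathsf b\}\,(u+\{\mathsf c,\mathsf q\})\,\{\mathsf b\}$. The *probes* are now:

- **(a)** $\{\mathsf b\}\,t\,(t\setminus\{\mathsf q\})\,t\,\{\mathsf b\}$;
- **(b)** $\{\mathsf b\}\,\emptyset\,t\,\{\mathsf b\}$ and $\{\mathsf b\}\,t\,\emptyset\,\{\mathsf b\}$;
- **(c)** $[\mu_j]$;
- **(d)** the single frame $\{\mathsf b\}$;
- **(e)** $\{\mathsf b\}\,(u+\mathsf c)\,\{\mathsf b\}$, for each $u\in F$.

List them as $z_1,\ldots,z_h$, and let $x_j=Jz_1Jz_2\cdots Jz_hJ$. Property (i) holds by inspection. For (ii), let $\Phi=s_1;\ldots;s_n$, with $n\le j$, subsume both inputs and reject $\langle x_j\rangle$.

*Step 1: $\Phi$ rejects $\langle JzJ\rangle$ for every probe $z$.* Consider any alignment of $\Phi$ with a model $\langle x\rangle$, and any occurrence of $J$ in $x$. If the alignment changed state inside each of the $j$ copies of $e$, then $\Phi$ would have more than $j$ states. So some copy is aligned with just one state.

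Every proposition of $Q$ takes both values in $e$. This state therefore mentions none of them, and it holds in every frame of every middle part. We call it an *idle state* of that occurrence of $J$. Split $J=J_1J_2$ inside the copy in question. Any model over $Q$ can be inserted at the split without losing coverage. Inserting $J_2yJ_1$ turns $J$ into $JyJ$.

If $\Phi$ covered $\langle JzJ\rangle$, such insertions in the two occurrences of $J$ would show that it covers $\langle x_j\rangle$.

*Step 2: extracting a timeline.* The model $\langle J\{\mathsf b\}\,t\,\{\mathsf b\}J\rangle$ satisfies $\Psi_1$, so it has an alignment $\mathcal A$ with $\Phi$. Let $s_l,\ldots,s_r$ be the states aligned with the displayed frame $t$. By Lemma 1 and probe (a), they all contain $\mathsf q$, so none of them is aligned with a neighboring frame. Lemma 1 and the probes (b) then show that $s_{l-1}$ and $s_{r+1}$ contain $\mathsf b$.

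Let $\Theta$ be $s_l;\ldots;s_r$ with only its literals over $T$ retained. It is positive and has at most $j$ states. The frames of $\mu_j+\{\mathsf c,\mathsf q\}$ agree with $t$ outside $T$, so probe (c) shows that $\Theta$ rejects $\mu_j$.

*Step 3: $\Theta$ covers every $u\in F$.* The model $\langle J[u]J\rangle$ satisfies $\Psi_2$, so it has an alignment $\mathcal B$ with $\Phi$. The frames that $\mathcal B$ aligns with $s_l,\ldots,s_r$ form a factor $y$, and each contains $\mathsf q$. Neither $\{\mathsf g\}$ nor any frame of $\beta$ contains $\mathsf q$. So $y$ lies within $\alpha$ or within the middle part.

Suppose that $y$ lies within $\alpha$. Let $s_i$ be an idle state of the first $J$ under $\mathcal B$. Then $i>r$, so $\mathcal A$ aligns $s_i$ only with frames after $t$. There are two cases.

- *$\mathcal A$ aligns $s_i$ with a frame of the closing factor $\{\mathsf b\}J$ of its middle part.* Follow $\mathcal B$ until it is at $s_i$ in the first $J$. Stay in $s_i$ until that frame is reached, and follow $\mathcal A$ from there. This aligns $\langle J\{\mathsf b\}J\rangle$ with $\Phi$, contradicting Step 1 for probe (d).
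- *$\mathcal A$ aligns $s_i$ only with frames of $\{\mathsf g\}\beta$.* Then the same holds for all later states, so none of $s_i,\ldots,s_n$ contains the literal $\mathsf q$. These include all the states that $\mathcal B$ aligns with $[u]$. Hence $\mathcal B$ remains an alignment when $\mathsf q$ is deleted from $[u]$, contradicting Step 1 for a probe (e).

So $y$ lies within the middle part. No frame there contains both $\mathsf q$ and $\mathsf b$. The states $s_{l-1}$ and $s_{r+1}$ are therefore aligned with the frames just before and just after $y$, and these frames contain $\mathsf b$. In $J$, no frame with $\mathsf q$ has a neighbor with $\mathsf b$. Thus $y$ is the whole item of $[u]$, and $\Theta$ covers $u$.

By the choice of $F$, $\Theta$ covers $L$. This proves the claim.

*Statement 3 implies statement 1.* Let $\Psi$ be an LGG, and let $j\ge2$ bound the lengths of its timelines. Lemma 6(1) gives a positive $\Theta_j$ that covers $L$ and rejects $\mu_j$. Then $\Psi[\Theta_j]$ is a common generalization, and by (i) it rejects $\langle x_j\rangle$. So $\langle x_j\rangle$ is outside the hull, and some timeline of $\Psi$ rejects it. By (ii) and Lemma 6(2), a proper timeline with at most $j$ states covers $L$. By Lemma 5(2), $M$ halts on some input within $j$ steps.

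For a given $j$, this last condition is decidable, since only inputs $k\le j$ need to be tried. A computable bound on the size of LGGs would therefore decide whether $M$ halts on some input, which is impossible. □

### 4.5 Definability

One may also ask whether a given event, specified by an automaton or in a richer temporal logic, can be expressed in the hypothesis language at all.

**Proposition 9.** *Whether a regular set of models is definable in AMA⁻ is $\Sigma^0_1$-complete. Whether it is definable in AMA is decidable.*

**Proof**: For AMA⁻, we can enumerate formulas and test the equivalence of automata. Hardness follows from statement 2 of Theorem 8.

For AMA we use three results of Fern et al. A model $u$, read as a positive timeline, is subsumed by every AMA formula that covers $u$ (their Proposition 4). Every AMA formula is a finite disjunction of positive timelines (their Proposition 6). The AMA LGG of finitely many positive timelines is computable (their Theorem 13). We also use Hashiguchi's (1982) theorem: for a finite automaton with nonnegative integer costs on transitions, it is decidable whether the cheapest accepting runs have bounded cost over all accepted words.

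Let $R$ be regular. Build an automaton that reads a model $w$ and guesses a member $u$ of $R$, read as a positive timeline, together with an alignment of $w$ with $u$. Charge each transition the least number of new states of $u$ that realizes it. The cheapest accepting run on $w$ then costs the length of a shortest $u\in R$ that covers $w$.

If $R$ is definable, then $R$ is nonempty, the automaton accepts exactly $R$ by the first result, and its costs are bounded by the second. We test these three conditions. If they hold, $R$ is a finite union of positive timelines, which we find by search. Then $R$ is definable iff it is the set of models of their AMA LGG. □

## 5. Related Work

We discuss generalization in logic, the learning of temporal formulas, and definability of regular languages, and then give the sources of our techniques.

**Generalization.** The closest work is that of Fern et al. (2002), from which we take the language and the problem. Their Section 5.4 contains the first example of an AMA⁻ subsumption that holds only by case analysis. LGGs go back to Plotkin (1971), who showed that they can fail to exist relative to a background theory. In description logics with a background terminology, Zarrieß and Turhan (2013) show that existence is decidable for $\mathcal{EL}$. Jung, Lutz, and Wolter (2020) show that existence and verification are undecidable for $\mathcal{ELI}$. That result concerns relational structures and depends on the terminology. We know of no earlier undecidability result of this kind for a propositional temporal language without a background theory.

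**Learning Temporal Formulas.** Mascle, Fijalkow, and Lagarde (2023) prove hardness results for finding small LTL formulas that fit a sample. Fortin et al. (2023) give decision procedures for fitting positive temporal queries, also under LTL ontologies. Ryzhikov, Wolter, and Zakharyaschev (2026) classify the complexity of most specific and other extremal fitting path queries. The last two papers use strict temporal operators, so each step of a query consumes time. In AMA⁻, arbitrarily many states can share one frame. A short example therefore puts no bound on the length of a hypothesis, and our constructions depend on this.

**Definability.** Every AMA⁻ formula defines a language in the first-order fragment $\Sigma_2[<]$, and definability in that fragment is decidable (Arfi, 1991; Pin & Weil, 1997). The closest precedent for Proposition 9 is Kuperberg's (2023) theorem that definability in positive first-order logic is undecidable. It is proved by reduction from Turing machine mortality, for a logic with unbounded quantifier alternation. There, removing negation makes a decidable problem undecidable. Here, adding negation does so.

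**Techniques.** Alignments are the couplings that define the discrete Fréchet distance (Eiter & Mannila, 1994). Lemma 2 adapts a known way of simulating disjunction by padding. It has been used for tree patterns (Miklau & Suciu, 2004), chain regular expressions (Martens, Neven, & Schwentick, 2009), and the Fréchet distance (Bringmann, 2014). Proposition 4 combines it, as Martens et al. do, with the error-detection method of Meyer and Stockmeyer (1972). Lemma 1 is in the spirit of characterizing a query by examples (Fortin et al., 2022). Several negative examples are merged into one, by a different construction, in Fortin et al. (2023).

## 6. Conclusion

We have shown that semantic specific-to-general learning, which is effective for AMA, cannot be made effective for AMA⁻. A learner that generalizes incomplete descriptions with negation must approximate, for example by using syntactic subsumption or by limiting the length of timelines. Table 1 compares the two languages.

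| Problem | AMA | AMA⁻ |
|---|---|---|
| Subsumption of timelines | P † | PSPACE-complete |
| Subsumption of formulas | coNP-complete † | PSPACE-complete |
| Hull of a fixed pair | regular † | can be $\Pi^0_1$-complete |
| Existence of an LGG | always exists † | undecidable |
| Size of the smallest LGG | computably bounded † | no computable bound |
| Definability of a regular set | decidable | $\Sigma^0_1$-complete |

Table 1: Summary of results. Entries marked † follow from Fern et al. (2002).

Three questions remain open. We have not determined whether it is decidable that a *given* formula is an LGG. The existence problem is $\Sigma^0_1$-hard and lies in $\Sigma^0_2$, and we do not know its exact degree. Finally, the proposition set is fixed in Theorem 7 but grows with the machine in Theorem 8, and we do not know how few propositions suffice.

## Appendix A. Omitted Proofs

**Proof of Lemma 1.** A state that holds in $a$ and does not contain $\ell$ does not mention the proposition of $\ell$. It therefore holds in $a^\ell$. Suppose that $s_i$ is such a state, with $l\le i\le r$. Align the three frames $a,a^\ell,a$ with $s_l,\ldots,s_i$, with $s_i$, and with $s_i,\ldots,s_r$, respectively. This shows that $\Phi$ covers $x\,a\,a^\ell a\,y$. If $i=r$ the last of the three frames can be omitted, and if $i=l$ the first can. □

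**Proof of Lemma 2.** Suppose that $X_i$ covers $x$. Align $X_i+\mathsf n$ with the middle part. For $h<i$, align $X_h+\mathsf n$ with the copy of $y_h$ in $\alpha$. For $h>i$, align it with the copy of $y_h$ in $\beta$. The two $\mathsf g$-states adjacent to $X_i+\mathsf n$ take the unused frames on their respective sides. Every other $\mathsf g$-state shares a frame of $\alpha$ or $\beta$ with a neighboring state. All frames outside the middle part contain $\mathsf g$, so this is an alignment.

Conversely, in any alignment the segment aligned with the middle part contains no $\mathsf g$-state, so it lies within one $X_i+\mathsf n$. Only $\mathsf g$-states hold in the two frames $\{\mathsf g\}$. The segment is thus immediately preceded and followed by $\mathsf g$-states, and so it is all of $X_i+\mathsf n$. □

**Proof of Lemma 3.** Take $\mathbf{true};\widehat a;\mathbf{true}$ for each non-vertex $a$, and $\mathbf{true};\widehat a;\widehat b;\mathbf{true}$ for each pair of vertices $(a,b)$ that is not an edge. Take $\widehat a;\mathbf{true}$ for each non-initial vertex and $\mathbf{true};\widehat a$ for each non-final vertex. Every vertex has a loop, so $a\ne b$ in the second kind. That timeline therefore covers exactly the models with the factor $ab$. □

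**Proof of Lemma 5.** Given $N$, we write $D=1$ when $d=1$ and $D=N$ when $d=5$.

*Part 1.* Choose an odd $N$ for which the history contains a halting head $\sigma_m$. Then $m>N$. For $0\le i\le m$, let $\gamma_i$ have parity $i\bmod 2$ and window $(\sigma_{i-1},\sigma_i,\sigma_{i+1})$, where $\sigma_{-1}=\#$. Assign the zones in the order

$$0,\ 1,\ \underbrace{2,\ldots,2}_{k},\ 3,\ \underbrace{4,\ldots,4}_{N-k-3},\ 5,\ \underbrace{6,\ldots,6}_{m-N-1},\ 7.\tag{2}$$

Let $\Theta=\mathsf o;\gamma_0;\mathsf o;\gamma_1;\ldots;\mathsf o;\gamma_m;\mathsf f$.

This timeline covers (L1). If a zone $i\in\{2,4,6\}$ is unused, the frame $Z_i'$ is aligned with an $\mathsf o$-state. It covers (L2) by advancing one state per frame. If the state $\mathsf f$ is reached it takes all remaining frames, and otherwise the frame $T$ takes all remaining states.

Consider a model (L3). We can align $Z_0\cup Z_d$ with either $\gamma_0$ or $\gamma_D$, give the earlier states to the first frame, and continue as for (L2). If $j+D>m$, starting at $\gamma_D$ succeeds, because the frame $A\setminus\{\gamma,\gamma'\}$ meets the state $\mathsf f$. Otherwise $(\gamma_j,\gamma_{j+D})$ is not $d$-bad, so $\gamma_j\ne\gamma$ or $\gamma_{j+D}\ne\gamma'$. By parity, $\gamma_j\neq\gamma'$ and $\gamma_{j+D}\ne\gamma$. Hence one of the two starting points succeeds.

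In an alignment with $\nu_k$, frames and states would have to advance together until $A\setminus Z_3$ met $\gamma_{k+2}\in Z_3$. So $\Theta$ rejects $\nu_k$.

*Part 2.* Each state of $\Theta$ is a nonempty subset of the frames with which it is aligned. By (L1), $\Theta$ ends with a run of states $\{\mathsf f\}$, and no earlier state contains $\mathsf f$. Call the earlier states the *body*. The last state of the body is a subset of $Z_7$.

Align $\Theta$ with (L2) for $j=|\Theta|$. Some state is aligned with two consecutive frames before the final $T$, and so equals $\{\mathsf f\}$. Hence each state of the body is aligned with exactly one frame before that $T$. The body therefore consists of nonempty runs

$$B_0;\,C_0;\,B_1;\,C_1;\ \ldots;\ B_m;\,C_m,$$

where the states of $B_i$ equal $\{\mathsf o\}$ and those of $C_i$ are subsets of $E_{i\bmod2}$.

Return to (L1). Its frames $\{\mathsf o\}$ are aligned only with states $\{\mathsf o\}$, so each $C_i$ is aligned with a single frame and lies in a single zone. Each of $Z_0,Z_1,Z_3,Z_5,Z_7$ lacks $\mathsf o$, and so is aligned with exactly one $C_i$. Thus the zones of $C_0,\ldots,C_m$ follow the pattern (2) for some $k$ and $N$. Zone 5 has parity 1, so $N$ is odd. Choose a tile $\gamma_i$ from the first state of each $C_i$.

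Suppose that $(\gamma_j,\gamma_{j+D})$ is $d$-bad, with $1\le j\le m-D$. Consider an alignment with the corresponding model (L3). The frame $Z_0\cup Z_d$ is aligned within $C_i$ for some $i\in\{0,D\}$. No state of the body holds both in $O$ and in a subset of $A$. So from that point until it enters $C_{i+j}$, the alignment moves to the next frame exactly when it moves to the next run. It thus aligns the first state of $C_{i+j}$ with $A\setminus\{\gamma_j,\gamma_{j+D}\}$. This is impossible, since that state contains $\gamma_{i+j}$.

Let $\sigma_i$ be the middle symbol of $\gamma_i$. The absence of 1-bad pairs and the restriction on zone 1 show that $\gamma_i$ has window $(\sigma_{i-1},\sigma_i,\sigma_{i+1})$ for $1\le i<m$. The pattern (2) and the absence of 5-bad pairs then show that $\sigma_0\cdots\sigma_m$ is a prefix of the history for $k$ and $N$. It ends in a halting head, so $M$ halts on $k$ within $m\le|\Theta|$ steps.

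Finally, let $k'\ne k$, and align $\nu_{k'}$ with $\Theta$ by advancing one run per frame. The frame $A\setminus Z_3$ meets either $C_{k'+2}$, which is outside zone 3, or the final run of states $\{\mathsf f\}$. The last frame takes the remaining states. So $\Theta$ covers $\nu_{k'}$. □

**Proof of Lemma 6.** *Part 1.* Let $\Theta=\mathsf o;\gamma_0;\mathsf o;\gamma_1;\ldots;\mathsf o;\gamma_j;\mathbf{true}$, where $\gamma_i$ is any tile of parity $i\bmod2$ and zone $\min(i,2)$. It covers (L1), with $\mathbf{true}$ taking all frames after $Z_2'$. It covers (L2) by advancing one state per frame until it reaches $\mathbf{true}$ or the frame $T$. It covers (L3) by aligning all its states with the first frame and then staying in $\mathbf{true}$.

On $\mu_j$, frames and states must advance together through $(OA)^j$. The frame $\emptyset$ would then have to be aligned with $\gamma_{j-1}$ or with the following $\mathsf o$. So $\Theta$ rejects $\mu_j$.

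*Part 2.* Suppose that a positive timeline $\Theta$ over $T$ has at most $j$ states, covers $L$, and has a state $s_h=\mathbf{true}$. We show that it covers $\mu_j$.

Let $s_i$ be the first state contained in $\{\mathsf f\}$, so that $i\le h$. If $s_i=\mathbf{true}$, take $h=i$. Otherwise $s_i=\{\mathsf f\}$, which in (L1) can be aligned only with the last frame, so all later states are contained in $\{\mathsf f\}$. In both cases, $s_i,\ldots,s_h$ hold in $O$ and in $A$.

Now align $\Theta$ with (L2) for this $j$. The first $2j$ frames are subsets of the corresponding frames of $\mu_j$. Some state is aligned with two consecutive frames among them, and so is contained in $\{\mathsf f\}$. Hence the alignment reaches $s_i$ within these frames. On $\mu_j$, follow this alignment until it reaches $s_i$, and advance to $s_h$ without changing frame. Stay in $s_h$ through the frame $\emptyset$, and align $s_h$ and all later states with $T$. □
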